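# Generalized Krasnoselskii–Mann Type Iterations with Variable Weights: Different Strong Convergence Thresholds for Odd and Affine Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krasnoselskii–Mann iteration that averages the identity with finitely or countably many nonexpansive mappings of a real Hilbert space having a common fixed point. The weight of the identity stays away from zero, the remaining weight has divergent sum, and the residuals are summable. Let $V(t)$ measure the accumulated chi-square deviation of the mixing proportions from a fixed probability vector. We prove strong convergence for odd mappings if $\int^\infty dt/(tV(t))=\infty$, and for affine mappings if $\int^\infty \log t\,dt/(tV(t))=\infty$. No error bound, compactness or monotonicity of the weights is required. The second test is the best possible growth condition on $V$, and the first is sharp on the scale $(\log t)^a(\log\log t)^b$. In particular, there are weights for which the iteration converges strongly for every such affine pair but not for some odd pair. Applications concern resolvents and time-inhomogeneous random walks.

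**Keywords:** Common fixed point, Hilbert space, Mann iteration, Odd nonexpansive mapping, Strong convergence.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, *firmly nonexpansive* if $2T-I$ is nonexpansive, and *odd* if $T(-x)=-Tx$ for all $x$. Its fixed point set is $F(T)$. If $T$ is nonexpansive and $F(T)\ne\emptyset$, the Krasnoselskii–Mann iteration [11, 12]

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad \alpha_n\in[0,1],\tag{1}$$

converges weakly whenever $\sum\alpha_n(1-\alpha_n)=\infty$ [15]. Strong convergence can fail even for $\alpha_n=1/2$ [7]. Symmetry restores it in the following two cases.

**Theorem 1.1.** Let $T:H\to H$ be nonexpansive. The sequence (1) converges strongly if

(a) [2] $T$ is odd and $\alpha_n=\alpha\in(0,1)$, or

(b) [3] $T$ is affine, $F(T)\ne\emptyset$ and $\sum\alpha_n(1-\alpha_n)=\infty$.

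Kanzow and Shehu [9] studied (1) with residuals. Moradi and Mohitazar [14] then considered two mappings:

$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+\lambda_nr_n.\tag{2}$$

Here the four weights are nonnegative with sum $1$, $\sum\lambda_n<\infty$, and $\{r_n\}$ is bounded. For strong convergence they assume an error bound $f(\operatorname{dist}(x,F))\le\|x-T_1x\|+\|x-T_2x\|$, where $F=F(T_1)\cap F(T_2)$ and $f$ is nondecreasing and vanishes only at $0$. This is restrictive: for a single linear mapping it forces $I-T$ to have closed range.

Both examples in [14] use affine mappings and $\beta_n=\gamma_n$, so they iterate one fixed mixture of $T_1$ and $T_2$. We ask how much the mixture may vary before the conclusion of Theorem 1.1 is lost. The proofs of that theorem rely on the steps commuting, which is no longer the case. Strong convergence is known for quasi-periodic products of projections onto subspaces [16] and onto quasi-symmetric convex sets [5], but those results use the special geometry of projections.

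Let $T_i:H\to H$ be a finite or countable family of nonexpansive mappings with $F=\bigcap_iF(T_i)\neq\emptyset$. We consider

$$x_{n+1}=\alpha_nx_n+\sum_i\beta_{i,n}T_ix_n+e_n,\qquad n\ge0,\tag{3}$$

where $\beta_{i,n}\ge0$, $\mu_n:=\sum_i\beta_{i,n}=1-\alpha_n>0$, and

$$\inf_n\alpha_n>0,\qquad\sum_n\mu_n=\infty,\qquad\sum_n\|e_n\|<\infty.\tag{4}$$

The orbits of (2) are bounded, so (2) takes the form (3) with the summable residuals $e_n=\lambda_n(r_n-x_n)$.

Put $t_n=\sum_{k<n}\mu_k$, and let $\theta_i(t)=\beta_{i,n}/\mu_n$ for $t_n\le t<t_{n+1}$. Fix a probability vector $(p_i)$ with positive entries, and define

$$\chi(t)^2=\sum_i\frac{(\theta_i(t)-p_i)^2}{p_i},\qquad V(t)=1+\int_0^t\chi(s)^2\,ds .$$

Boundedness of $V$ is a condition of Kakutani's type [8]. Under it, the Cauchy–Schwarz inequality and Lemma 1.4 below show that (3) is a summable perturbation of (1) with $T=\sum p_iT_i$. That argument already fails for deviations of order $n^{-1/2}$. We shall replace boundedness by the conditions

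$$\int_2^\infty\frac{dt}{t\,V(t)}=\infty\tag{O}$$

for odd mappings, and

$$\int_2^\infty\frac{\log t}{t\,V(t)}\,dt=\infty\tag{A}$$

for affine mappings. The resulting critical growth rates of $V$ are $\log t\,\log\log t$ and $(\log t)^2\log\log t$.

We first collect four lemmas. The letter $C$ denotes constants that may change from line to line. We write $A_i=I-T_i$, which is a monotone operator, and $Z_n=I-\sum_i\beta_{i,n}A_i$, which is nonexpansive.

**Lemma 1.2.** [10] A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

**Lemma 1.3.** Suppose that every orbit of $z_{n+1}=Z_nz_n$, started at any index, converges strongly to a point of $F$. If $\sum\|e_n\|<\infty$, then so does every sequence (3).

**Proof.** The exact orbit with $z_m=x_m$ satisfies $\sup_{n\ge m}\|x_n-z_n\|\le\sum_{n\ge m}\|e_n\|$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set $F$. □

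Conditions (O) and (A) survive the deletion of finitely many steps, so it suffices to treat $e_n=0$. After a translation, which is unnecessary for odd mappings, and a rescaling, we may assume

$$e_n=0,\qquad T_i0=0,\qquad\|x_0\|\le1.\tag{5}$$

Let $x(t)$ be the piecewise linear curve with $x(t_n)=x_n$, and let $\bar x(t)=x_n$ on $[t_n,t_{n+1})$. Set

$$a_i(t)=A_i\bar x(t),\qquad d(t)=2\sum_i\theta_i(t)\langle a_i(t),\bar x(t)\rangle .$$

The right derivative of $x$ is $\dot x=-\sum_i\theta_ia_i$.

**Lemma 1.4.** Under (4) and (5), the following statements hold.

(a) $\|x-\bar x\|^2\le\|\dot x\|^2\le\sum_i\theta_i\|a_i\|^2\le d$.

(b) $\|x_n\|$ decreases to a limit $\ell$, $\int_0^\infty d<\infty$, and $x(t)-\bar x(t)\to0$.

(c) $\sum_ip_i\|a_i\|^2\le2d+4\chi^2$. For linear mappings, the same bound holds with $A_i^*\bar x$ in place of $a_i$.

(d) For numbers $c_i\ge0$, we have $\int_0^t\sum_i\theta_ic_i\le(t+V(t))\big(\sum_ip_ic_i^2\big)^{1/2}$.

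**Proof.** The inequality $\|T_iz\|\le\|z\|$ means that $\|A_iz\|^2\le2\langle A_iz,z\rangle$. This gives (a). It follows that $\|x_{n+1}\|^2\le\|x_n\|^2-\alpha_n\mu_nd(t_n)$ and $\|x_{n+1}-x_n\|^2\le\mu_nd(t_n)$, which gives (b).

Let $Y=\sum p_i\|a_i\|^2$. Since $\|a_i\|\le2$,

$$Y\le d+\sum_i|\theta_i-p_i|\,\|a_i\|^2\le d+2\chi\sqrt Y\le d+2\chi^2+Y/2 .$$

This proves (c). In the linear case $T_i^*$ is nonexpansive and $\langle A_i^*z,z\rangle=\langle A_iz,z\rangle$, so the same proof applies. Finally, (d) follows from the Cauchy–Schwarz inequality and $\sum\theta_i^2/p_i=1+\chi^2$. □

**Lemma 1.5.** Assume (4) and (5). Let $q=1$ if (O) is assumed and $q=2$ if (A) is assumed. There is a sequence of numbers $L\to\infty$ along which, with $S=L^{1/32}$ and $\delta=\int_S^Ld$,

$$\frac{\delta\,V(L)}{(\log L)^q}\to0,\qquad V(L)\le(\log L)^3.\tag{6}$$

Moreover, there are times $t^*\in[L/2,\,L-L^{1/3}]$ such that

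$$\sup_{0\le\tau\le L^{1/3}}\|x(t^*+\tau)-x(t^*)\|\to0.\tag{7}$$

**Proof.** Put $L_j=\exp(2^j)$, $\Lambda_j=2^{-qj}V(L_j)$ and $\delta_j=\int_{L_{j-5}}^{L_j}d$. Since $V$ is nondecreasing, the hypothesis gives $\sum1/\Lambda_j=\infty$. On the other hand, $\sum(\delta_j+j^{-2})<\infty$. Thus $\Lambda_j(\delta_j+j^{-2})\to0$ along a subsequence, and (6) follows.

Some subinterval of $[L/2,L]$ of length $L^{1/3}$ carries at most $CL^{-2/3}$ of the integral of $d$. By Lemma 1.4(a), the curve $x$ has length at most $CL^{-1/6}$ on this interval. This proves (7). □

Sections 2 and 3 prove convergence under (O) and (A). Section 4 shows that the two thresholds are sharp as growth conditions, and hence that they really differ. Section 5 contains applications.

## 2 Strong Convergence for Odd Mappings

The proof of Theorem 1.1(a) compares an orbit with its own time shift, using $\|Tx+Ty\|\le\|x+y\|$. With variable weights, the orbit and its shift obey different recursions. We shall find a single product of resolvents that approximately drives both. Combining random sampling with a pigeonhole argument over translates is the idea of the almost-periodicity method of Croot and Sisask [6].

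**Theorem 2.1.** Let $T_i:H\to H$ be a finite or countable family of odd nonexpansive mappings. If (4) and (O) hold, then every sequence generated by (3) converges strongly to a point of $F$.

**Proof.** We assume (5). All limits are taken along the sequence $L\to\infty$ of Lemma 1.5 with $q=1$. Put

$$\eta=1+\frac{7V(L)}{\log L},\qquad\varepsilon=(4\eta\delta+1/L)^{1/2},\qquad J_i=(I+\eta A_i)^{-1}.$$

By (6), $\varepsilon\to0$. Each $A_i$ is odd, monotone and continuous, so $J_i$ is defined on all of $H$, odd and nonexpansive [4].

*Step 1: A random product follows the orbit.* A configuration $\omega$ is a locally finite subset of $\mathbb R$ whose points are marked by indices $i$. Let $\Phi_\omega(s,t)$ be the mapping obtained by applying, in chronological order, the resolvents $J_i$ corresponding to the marks in $(s,t]$. It is odd and nonexpansive.

We use two laws on configurations. Under both, the points form a Poisson process of rate $1/\eta$ and are marked independently. Under $\mathbb Q$, every mark has distribution $(p_i)$. Under $\mathbb P$, a point $t\in(S,L]$ has mark distribution $(\theta_i(t))$, and all other points have mark distribution $(p_i)$.

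Let $y(t)=\Phi_\omega(S,t)x(S)$ for $S\le t\le L$. Under $\mathbb P$, the bounded process $\|y(t)-x(t)\|^2$ has drift $\sum_i\theta_iD_i$, where

$$D_i=\eta^{-1}\big(\|J_iy-x\|^2-\|y-x\|^2\big)+2\langle a_i,y-x\rangle .$$

Put $b_i=A_iJ_iy=(y-J_iy)/\eta$. Then $y-x=(J_iy-\bar x)+\eta b_i+(\bar x-x)$, and monotonicity gives $\langle b_i-a_i,J_iy-\bar x\rangle\ge0$. Therefore

$$\begin{aligned}D_i&=\eta\|b_i\|^2-2\langle b_i-a_i,y-x\rangle\\&\le\eta\|a_i\|^2-\eta\|b_i-a_i\|^2-2\langle b_i-a_i,\bar x-x\rangle\\&\le\eta\|a_i\|^2+\eta^{-1}\|x-\bar x\|^2 .\end{aligned}$$

By Lemma 1.4(a), the drift is at most $2\eta d$. Hence $\|y(t)-x(t)\|^2+2\eta\int_t^Ld$ is a nonnegative right-continuous supermartingale with initial value $2\eta\delta$. By the maximal inequality, the event

$$E=\Big\{\omega:\ \sup_{S\le t\le L}\|\Phi_\omega(S,t)x(S)-x(t)\|\le\varepsilon\Big\}$$

has $\mathbb P(E)\ge1/2$. For $\omega\in E$, nonexpansiveness gives

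$$\|\Phi_\omega(s,t)x(s)-x(t)\|\le2\varepsilon\qquad(S\le s\le t\le L).\tag{8}$$

*Step 2: Passing to the stationary law.* The density $d\mathbb P/d\mathbb Q$ is the product of $\theta_i(t)/p_i$ over the marked points $(t,i)$ with $t\in(S,L]$. Averaging first over the marks and then over the points, we obtain

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E\prod_{t\in\omega\cap(S,L]}\big(1+\chi(t)^2\big)=\exp\Big(\frac1\eta\int_S^L\chi^2\Big)\le L^{1/7}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb Q(E)\ge\tfrac14L^{-1/7}.\tag{9}$$

*Step 3: Two translates of $E$ meet.* Let

$$\mathcal B=\Big\{t\in[0,L]:\ \sum_ip_i\|a_i(t)\|^2>S^{-4}\Big\}.$$

By Lemma 1.4(c) and (6), its measure satisfies $|\mathcal B|\le CL^{1/8}(\log L)^3$. With $K=\lceil L^{1/6}\rceil$, we thus have $2K|\mathcal B|<L^{1/3}$ for large $L$. We can therefore choose $s_1,\dots,s_K\in[0,L^{1/3}]$ successively so that

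$$S+|s_k-s_l|\notin\mathcal B\qquad(k\ne l).$$

The law $\mathbb Q$ is translation invariant. By (9), each of the $K$ events $\{\omega:\omega+s_k\in E\}$ has probability greater than $1/K$ for large $L$, so two of them intersect. Consequently there are $\tau\in[0,L^{1/3}]$ and a configuration $\omega$ such that

$$S+\tau\notin\mathcal B,\qquad\omega\in E,\qquad\omega+\tau\in E .$$

The mappings $\Phi_\omega(S,t^*)$ and $\Phi_{\omega+\tau}(S+\tau,t^*+\tau)$ coincide. Call this mapping $\Phi$. By oddness, (8) and (7),

$$\begin{aligned}\|x(S)+x(S+\tau)\|&\ge\|\Phi x(S)+\Phi x(S+\tau)\|\\&\ge\|x(t^*)+x(t^*+\tau)\|-4\varepsilon=2\ell+o(1).\end{aligned}\tag{10}$$

*Step 4: Conclusion.* Put $v_L=\bar x(S+\tau)$. Then $\|v_L\|\to\ell$ and $\sum p_i\|A_iv_L\|^2\le S^{-4}$. Since $Z_k$ is odd and nonexpansive,

$$\|x_{k+1}+v_L\|\le\|x_k+v_L\|+\sum_i\beta_{i,k}\|A_iv_L\| .$$

Fix $n$ and sum these inequalities from $k=n$ up to time $S$. By Lemma 1.4(b), (d), together with (6) and (10),

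$$\|x_n+v_L\|\ge\|\bar x(S)+v_L\|-(S+V(S))S^{-2}\ge2\ell-o(1).$$

The parallelogram law yields

$$\limsup_L\|x_n-v_L\|^2\le2(\|x_n\|^2-\ell^2).$$

The right side tends to $0$ as $n\to\infty$. Hence $\{x_n\}$ is a Cauchy sequence, and $v_L$ converges to the same limit. Since $A_iv_L\to0$ for every $i$, this limit belongs to $F$. □

**Corollary 2.2.** Let the family be finite and odd, let $0<\inf\alpha_n\le\sup\alpha_n<1$, and let $\sum\|e_n\|<\infty$. If

$$\frac{\beta_{i,n}}{1-\alpha_n}=p_i+O\Big(\sqrt{\frac{\log\log n}{n}}\Big)\quad\text{for every }i,$$

then (3) converges strongly to a point of $F$.

**Proof.** Here $t_n$ is comparable to $n$, so $V(t)=O(\log t\,\log\log t)$ and (O) holds. □

**Example 2.3.** Suppose that the family is finite and the proportions $p_i$ are unknown. Take $\alpha_n=1/2$ and $e_n=0$, and let $2\beta_{i,n}$ be the empirical frequency of $i$ among the first $n+1$ independent samples from $(p_i)$. The law of the iterated logarithm gives exactly the rate in Corollary 2.2. Thus, outside a single null set, the iteration converges strongly for all odd nonexpansive families and all starting points.

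## 3 Strong Convergence for Affine Mappings

For affine mappings we can gain another factor $\log t$. The proof tests the orbit against a truncated logarithm of its own covariance operator. The key estimate is in the spirit of the bounds on entropy production in [17], although no result of that paper is used. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $z\otimes z$ for the operator $\langle\cdot,z\rangle z$.

**Theorem 3.1.** Let $T_i:H\to H$ be a finite or countable family of affine nonexpansive mappings with $F\ne\emptyset$. If (4) and (A) hold, then every sequence generated by (3) converges strongly to a point of $F$. If $e_n=0$ for all $n$, the limit is the projection $P_Fx_0$.

**Proof.** We assume (5), so the mappings are linear. After subtracting $P_Fx_0$, we may assume $x_0\perp F$, and we must prove $\ell=0$. A linear nonexpansive mapping and its adjoint have the same fixed points. Hence $x_0$ belongs to the closed linear span of the ranges of the $A_i$.

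All limits are taken along the sequence of Lemma 1.5 with $q=2$. Put $L'=t^*+L^{1/3}$, and define the positive finite-rank operators

$$\rho=\int_S^{L'}\bar x\otimes\bar x\,dt,\qquad\rho_i=\frac1{p_i}\int_S^{L'}\theta_i\,\bar x\otimes\bar x\,dt .$$

Let $f(\lambda)$ equal $0$ on $[0,L^{1/6}]$, equal $1$ on $[L^{1/4},\infty)$, and interpolate linearly in $\log\lambda$ between these intervals. Set $G=f(\rho)$ and $G_i=f(\rho_i)$. We show that $\langle Gx,x\rangle$ starts near $0$, ends near $\ell^2$, and increases by at most $o(1)$.

*Step 1: The initial value.* Since $G^2\le L^{-1/6}\rho$, Lemma 1.4(c) gives

$$\sum_ip_i\|GA_i\|^2\le L^{-1/6}\int_S^{L'}\sum_ip_i\|A_i^*\bar x\|^2\,dt\le CL^{-1/6}V(L).$$

In particular $\|GA_i\|\to0$ for each $i$. Since $\|G\|\le1$, it follows that $Gx_0\to0$. By Lemma 1.4(d) and (6),

$$\|G(x(S)-x_0)\|\le C(S+V(S))L^{-1/12}V(L)^{1/2}\to0 .$$

Therefore

$$\langle Gx(S),x(S)\rangle\to0.\tag{11}$$

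*Step 2: The final value.* Let $z$ be the projection of $x(L')$ onto the spectral subspace of $\rho$ corresponding to $[0,L^{1/4})$. By (7) and Lemma 1.4(b),

$$L^{1/4}\|z\|^2\ge\langle\rho z,z\rangle\ge\int_{t^*}^{L'}\langle\bar x,z\rangle^2dt\ge L^{1/3}\|z\|^2\big(\|z\|-o(1)\big)_+^2 .$$

Thus $z\to0$, and

$$\langle Gx(L'),x(L')\rangle\ge\|x(L')\|^2-\|z\|^2\to\ell^2.\tag{12}$$

*Step 3: Comparing $G_i$ with $G$.* Both $\rho$ and $\rho_i$ vanish on the orthogonal complement of the range of $\rho$. In this range, choose orthonormal eigenbases $\{\varphi_l\}$ for $\rho$ and $\{\varphi'_m\}$ for $\rho_i$, with eigenvalues $\lambda_l>0$ and $\lambda_m'\ge0$.

The elementary inequality $|\log\lambda'-\log\lambda|\le|\lambda'-\lambda|/\sqrt{\lambda\lambda'}$ implies

$$\lambda'\big(f(\lambda')-f(\lambda)\big)^2\le\frac{144}{(\log L)^2}\,\frac{(\lambda'-\lambda)^2}{\lambda}\qquad(\lambda>0,\ \lambda'\ge0).$$

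Consequently,

$$\begin{aligned}\|(G_i-G)\rho_i^{1/2}\|_2^2&=\sum_{l,m}\lambda_m'\big(f(\lambda_m')-f(\lambda_l)\big)^2\langle\varphi_l,\varphi_m'\rangle^2\\&\le\frac{144}{(\log L)^2}\sum_l\frac{\|(\rho_i-\rho)\varphi_l\|^2}{\lambda_l}.\end{aligned}$$

The scalar functions $g_l=\lambda_l^{-1/2}\langle\bar x,\varphi_l\rangle$ are orthonormal in $L^2(S,L')$, and

$$\lambda_l^{-1/2}(\rho_i-\rho)\varphi_l=\int_S^{L'}\Big(\frac{\theta_i}{p_i}-1\Big)g_l\,\bar x\,dt .$$

By Bessel's inequality, the last sum over $l$ is at most $\int_S^{L'}(\theta_i/p_i-1)^2dt$. Multiplying by $p_i$ and summing, we get

$$\sum_i\int_S^{L'}\theta_i\|(G_i-G)\bar x\|^2dt=\sum_ip_i\|(G_i-G)\rho_i^{1/2}\|_2^2\le\frac{144\,V(L)}{(\log L)^2}.\tag{13}$$

*Step 4: The increase.* Since $G_i$ is a function of $\rho_i$ and $A_i$ is monotone,

$$\int_S^{L'}\theta_i\langle a_i,G_i\bar x\rangle\,dt=p_i\sum_m\lambda_m'f(\lambda_m')\langle A_i\varphi_m',\varphi_m'\rangle\ge0 .$$

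Using Lemma 1.4(a), this inequality and (13), we obtain

$$\begin{aligned}\langle Gx,x\rangle\Big|_S^{L'}=2\int_S^{L'}\langle\dot x,Gx\rangle\,dt&\le2\delta-2\sum_i\int_S^{L'}\theta_i\langle a_i,G\bar x\rangle\,dt\\&\le2\delta+2\sum_i\int_S^{L'}\theta_i\langle a_i,(G_i-G)\bar x\rangle\,dt\\&\le2\delta+\frac{24\sqrt{\delta V(L)}}{\log L}.\end{aligned}$$

The right side tends to $0$ by (6). Together with (11) and (12), this gives $\ell=0$. □

**Corollary 3.2.** For a finite affine family with $F\neq\emptyset$, the statement of Corollary 2.2 holds with the larger error term $O\big(\sqrt{\log n\,\log\log n/n}\,\big)$.

**Proof.** In this case $V(t)=O((\log t)^2\log\log t)$, so (A) holds. □

## 4 Sharpness

All examples in this section use two mappings, with

$$p_1=p_2=\tfrac12,\qquad\alpha_n=\tfrac12,\qquad e_n=0.\tag{14}$$

As in [7], we first prescribe an orbit and then extend the mappings. Given a curve $u$ in a real Hilbert space and a function $f$ with values in that space, write

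$$[f]_u(t,t')=\langle f(t),u(t')\rangle+\langle u(t),f(t')\rangle .$$

This expression vanishes if $f$ is the image of $u$ under a fixed skew-symmetric operator.

**Lemma 4.1.** Let $\Omega\subset[0,\infty)$ be a half-line and let $\sigma:\Omega\to[-1/4,1/4]$ be measurable. Let $u,h,k$ be functions from $\Omega$ into a separable real Hilbert space such that:

(a) $u$ is locally absolutely continuous, $\|u(t)\|=1$, and $u(t)\rightharpoonup0$ as $t\to\infty$;

(b) $h$ and $k$ are square integrable, and $\dot u=-h-\sigma k$;

(c) $|[h]_u(t,t')|$ and $|[k]_u(t,t')|$ are at most $\zeta(t)+\zeta(t')$ for some integrable $\zeta\ge0$.

Put $b_1=\frac12+\sigma$ and $b_2=\frac12-\sigma$, with $\sigma=0$ outside $\Omega$, and let $\beta_{i,n}=\int_{n/2}^{(n+1)/2}b_i$. Then there are odd firmly nonexpansive mappings $T_1,T_2$ of $\ell^2$ for which some sequence (3), (14) does not converge strongly. If $\zeta=0$, they can be chosen linear. Moreover, $V(t)\le C+4\int_0^t\sigma^2$.

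**Proof.** The bound on $V$ follows from Jensen's inequality. Put $h_1=h+k/2$ and $h_2=h-k/2$, so that $\dot u=-b_1h_1-b_2h_2$. For large $n$, let $u_{i,n}$ and $h_{i,n}$ be the averages of $u$ and $h_i$ over $[n/2,(n+1)/2]$ with respect to $b_i\,dt$. Averaging (c) gives a summable sequence $\zeta_n\ge0$ with

$$|\langle h_{i,n},u_{i,m}\rangle+\langle u_{i,n},h_{i,m}\rangle|\le\zeta_n+\zeta_m .$$

In particular,

$$\langle h_{i,n}\pm h_{i,m},\,u_{i,n}\pm u_{i,m}\rangle\ge-2(\zeta_n+\zeta_m).\tag{15}$$

Enlarge the space by mutually orthogonal vectors $f_n$, orthogonal to the original space, with $\|f_n\|^2=2\zeta_n$. Set

$$s_n=\tfrac12\sum_{m\ge n}f_m,\qquad\tilde h_{i,n}=h_{i,n}+f_n,\qquad\tilde u_{i,n}=u_{i,n}+s_n+f_n .$$

We have $\langle f_n\pm f_m,s_n\pm s_m\rangle\ge0$. Together with (15), this shows that the set of pairs $\pm(\tilde u_{i,n},\tilde h_{i,n})$ is monotone for each $i$. Hence, with $z_{i,n}=\tilde u_{i,n}+2\tilde h_{i,n}$, the rule

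$$Q_i(\pm z_{i,n})=\pm(\tilde u_{i,n}-2\tilde h_{i,n})$$

is well defined and nonexpansive. Extend $Q_i$ by Lemma 1.2, and replace the extension by its odd part $(Q_i(z)-Q_i(-z))/2$. If $\zeta=0$, the rule preserves inner products. In that case we instead extend it linearly to the closed span of the $z_{i,n}$ and by zero on the orthogonal complement.

Let $T_i=\frac34I+\frac14Q_i$. This mapping is firmly nonexpansive, $A_iz_{i,n}=\tilde h_{i,n}$, and

$$\langle A_iz-A_iz',z-z'\rangle\ge2\|A_iz-A_iz'\|^2.\tag{16}$$

The points $y_n=u(n/2)+s_n$ satisfy

$$y_{n+1}=y_n-\sum_i\beta_{i,n}A_iz_{i,n},\qquad\sum_{i,n}\|z_{i,n}-y_n\|^2<\infty .$$

Let $\{x_n\}$ be an exact orbit and put $c_i=A_ix_n-A_iz_{i,n}$. By (16),

$$\begin{aligned}\|x_{n+1}-y_{n+1}\|^2-\|x_n-y_n\|^2&\le\sum_i\beta_{i,n}\big(2\|c_i\|\,\|z_{i,n}-y_n\|-3\|c_i\|^2\big)\\&\le\sum_i\|z_{i,n}-y_n\|^2 .\end{aligned}$$

Also by (16), $I-Z_n$ is a strict contraction, so $Z_n$ is onto. We may thus choose $x_0$ so that $x_m=y_m$, where $m$ is so large that $\|x_n-y_n\|\le1/4$ for all $n\ge m$. Since $y_n\rightharpoonup0$ and $\|y_n\|\to1$, a strong limit of $\{x_n\}$ would have norm both at most $1/4$ and at least $3/4$. Finally, the space is separable and infinite-dimensional, so it is isometric to $\ell^2$. □

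The next theorem shows that (A) is exact as a growth condition.

**Theorem 4.2.** Let $\overline V\ge1$ be nondecreasing, with $\int_2^\infty\frac{\log t}{t\overline V(t)}dt<\infty$. There are weights satisfying (14) and $V=O(\overline V)$, and linear firmly nonexpansive mappings $T_1,T_2$ of $\ell^2$, for which some sequence (3) does not converge strongly.

**Proof.** Let $\phi_0(y)=e^{2y}/\overline V(\exp e^y)$ for $y\ge0$, and $\phi_0(y)=0$ for $y<0$. This function is integrable. Its convolution $\phi=\phi_0*\operatorname{sech}$ is positive, smooth and integrable. It satisfies $|\phi'|\le\phi$ and $|\phi''|+|\phi'''|\le C\phi$. Since $\overline V$ is nondecreasing, we also have $\phi_0\le C\phi$ on $[1,\infty)$. For large $t$, put

$$\sigma(t)=\Big(\frac{\log t}{t\,\phi(\log\log t)}\Big)^{1/2}.$$

Substituting $y=\log\log t$ and using $(e^{2y}/\phi)'\ge e^{2y}/\phi$, we find

$$\int^t\sigma^2\le C\overline V(t),\qquad\int^\infty\frac{dt}{t^2\sigma(t)^2}=\int^\infty\phi(y)\,dy<\infty.\tag{17}$$

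The function $\psi(s)=-\log\sigma(e^s)$ satisfies $\psi'\to1/2$ and $\psi'',\psi'''\to0$. Keep it unchanged for large $s$, and extend it smoothly to $\mathbb R$ with $1/4\le\psi'\le1$ and with $\psi'',\psi'''$ bounded.

Equip the Sobolev space $W^{2,2}(\mathbb R)$ with the inner product $\frac1{108}\int(f''g''+18f'g'+81fg)$. The function $R(y)=(1+3|y|)e^{-3|y|}$ has Fourier transform $108/(9+\xi^2)^2$, so $\langle f,R(\cdot-s)\rangle=f(s)$. With $s=\log t$, define elements of this space by

$$u(t)=R(\cdot-s),\qquad k(t)(s')=R'(s'-s)\,\frac{e^{-s'}-e^{-s}}{e^{-\psi(s')}-e^{-\psi(s)}} .$$

The curve $u$ consists of unit vectors and is weakly null. Since $R\in W^{3,2}$, it is continuously differentiable with $\|\dot u(t)\|\le C/t$.

To estimate $k$, put $y=s'-s$ and $\Psi=\psi(s+y)-\psi(s)$. Let $\varphi(y)=\int_0^1e^{-vy}dv$. The quotient in the definition of $k$ equals

$$\frac1{t\sigma(t)}\cdot\frac{\varphi(y)}{\varphi(\Psi)}\cdot\Big(\int_0^1\psi'(s+vy)\,dv\Big)^{-1}.$$

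We have $|\varphi'|,|\varphi''|\le\varphi$, $e^{-|y|}\le\varphi(y)\le e^{|y|}$ and $|\Psi|\le|y|$. Hence the quotient and its first two derivatives in $y$ are bounded by $Ce^{2|y|}/(t\sigma(t))$. The function $R'(y)=-9ye^{-3|y|}$ and its first two weak derivatives are $O((1+|y|)e^{-3|y|})$. It follows that $k$ is continuous in $t$ and $\|k(t)\|\le C/(t\sigma(t))$. By (17), both $k$ and $h=-\dot u-\sigma k$ are square integrable on a half-line.

Since $R'$ is odd, the reproducing property gives $[k]_u=0$. With $s'=\log t'$, it also gives

$$[h]_u(t,t')=-R'(s'-s)\Big(\frac1{t'}-\frac1t\Big)+\big(\sigma(t')-\sigma(t)\big)k(t)(s')=0 .$$

Lemma 4.1 with $\zeta=0$ completes the proof. □

For odd mappings, Lemma 4.1 allows errors in the inner products. This lets us replace a continuous spectrum by logarithmically many random frequencies, a sampling device familiar from random Cayley graphs [1]. A small resonant oscillation of the weights then removes these frequencies one at a time, by the classical mechanism of Rabi oscillations.

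**Theorem 4.3.** For every $b>1$, there are weights satisfying (14) and

$$\beta_{i,n}=\frac14+O\Big(\sqrt{\frac{(\log\log n)^b}{n}}\Big),\qquad V(t)=O\big(\log t\,(\log\log t)^b\big),$$

and odd firmly nonexpansive mappings $T_1,T_2$ of $\ell^2$, for which some sequence (3) does not converge strongly.

**Proof.** Fix $c\in(0,1)$ with $1+2c\le b$. Let $g$ be a smooth real function supported in $[-1,1]$, with $\int g^2=1$. Put $R(y)=\int g(q)g(q-y)\,dq$, which vanishes for $|y|\ge2$. Complex Hilbert spaces will be regarded as real ones.

The construction has one stage for each sufficiently large integer $j$. Set $w_j=\exp(1.1^j)$ and $\tau_j=w_j^{3/2}$. Within stage $j$, abbreviate

$$w=w_j,\qquad W=w_{j+1}=w^{1.1},\qquad M=\lceil j^c\log w\rceil .$$

*Step 1: The frequencies.* We claim that there are real numbers $X_1,\dots,X_M$ with $M^{-1}\sum X_m^2\le C$ and $\min|X_m|\ge w^{-0.1}$, such that $\Delta(y)=M^{-1}\sum_m\cos(X_my)-R(y)$ satisfies

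$$|\Delta(y)|\le Cj^{-2}\quad(|y|\le2),\qquad|\Delta(y)|\le Cj^{-c/3}\quad(|y|\le2W/w).\tag{18}$$

Choose the $X_m$ independently with density $|\hat g|^2/2\pi$, whose characteristic function is $R$. This density is bounded and has finite second moment. Thus the first two requirements hold with probability tending to $1$, and the first of them makes $\Delta$ Lipschitz with a constant independent of $j$.

Hoeffding's inequality gives $\mathbb P(|\Delta(y)|>\lambda)\le2e^{-M\lambda^2/2}$. Apply it on a grid of mesh $j^{-2}$, with $\lambda=j^{-2}$ in the first range and $\lambda=j^{-c/3}$ in the second. The total probability of failure is at most

$$Cj^2e^{-M/(2j^4)}+Cj^2w^{0.1}\exp\big(-\tfrac12j^{c/3}\log w\big),$$

which tends to $0$. This proves the claim. Put $\xi_m=X_m/w$.

*Step 2: The weights.* Divide $[3\tau_j,\tau_{j+1}/2]$ into $M$ intervals $I_m$ whose endpoints form a geometric progression. For $t\in I_m$, the length $|I_m|$ is comparable to $j^{-c}t$. In particular $|I_m|\ge w^{1.4}$. Define

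$$\gamma_m=\big(j^{1+c}/|I_m|\big)^{1/2},\qquad\sigma(t)=2\gamma_m\cos(\xi_mt)\quad(t\in I_m),$$

and let $\sigma=0$ outside the intervals of all stages. Since $j$ is comparable to $\log\log t$ on these intervals,

$$\sigma(t)^2\le C(\log\log t)^b/t.\tag{19}$$

By rescaling a fixed bump function, choose a smooth $\kappa_m\ge0$ supported in the interior of $I_m$, with

$$\gamma_m\int\kappa_m=\frac\pi2,\qquad\gamma_m\kappa_m\le\frac C{|I_m|},\qquad\gamma_m|\kappa_m'|\le\frac C{|I_m|^2}.$$

Then $\int\kappa_m^2\le Cj^{-1-c}$.

Let $D=\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $B=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Let $z_m(t)\in\mathbb C^2$ be the solution of

$$\dot z_m=\mathrm i\xi_mDz_m+\sigma\kappa_mBz_m$$

that equals $(e^{\mathrm i\xi_mt},0)$ before $I_m$. It has norm $1$. Put $\vartheta(t)=\gamma_m\int_{-\infty}^t\kappa_m$ and $\tilde z=e^{-\mathrm i\xi_mtD}z_m$. A direct calculation gives

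$$\frac d{dt}\big(e^{-\vartheta B}\tilde z\big)=\dot\vartheta\,e^{-\vartheta B}\begin{pmatrix}0&-e^{-2\mathrm i\xi_mt}\\e^{2\mathrm i\xi_mt}&0\end{pmatrix}\tilde z,\qquad\|\dot{\tilde z}\|\le2\dot\vartheta .$$

After one integration by parts, the integral of the right side of this equation has norm at most

$$\frac C{|\xi_m|}\int\big(|\ddot\vartheta|+\dot\vartheta^2\big)\le\frac C{|\xi_m|\,|I_m|}\le Cw^{-0.3}.$$

Since $\vartheta$ ends at $\pi/2$, the first coordinate of $z_m$ is $O(w^{-0.3})$ after $I_m$. The second coordinate is constant there. Thus

$$\langle z_m(t),z_m(t')\rangle=1+O(w^{-0.6})\qquad(t,t'\ge\sup I_m).\tag{20}$$

*Step 3: The curve of one stage.* In $H_j=L^2(\mathbb R;\mathbb C^2)^M$, define the unit vectors

$$v_j(t)_m(q)=(MW)^{-1/2}\,g\Big(\frac{q-t}W\Big)z_m(t).$$

On smooth compactly supported functions, consider the skew-symmetric operators

$$(\mathsf H_jf)_m=f_m'-\mathrm i\xi_mDf_m,\qquad(\mathsf K_jf)_m(q)=-\kappa_m(q)Bf_m(q).$$

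The remainder $r_j=\dot v_j+\mathsf H_jv_j+\sigma\mathsf K_jv_j$ has components

$$r_j(t)_m(q)=\sigma(t)\big(\kappa_m(t)-\kappa_m(q)\big)Bv_j(t)_m(q).$$

Here $|q-t|\le W$, and neighbouring intervals $I_m$ have comparable lengths and amplitudes. Hence $\|r_j(t)\|\le Cj^{2c}W/t^2$ on $[\tau_j,2\tau_{j+1}]$. Also $\|\mathsf H_jv_j\|\le C/w$ by Step 1. Integrating over $[\tau_j,2\tau_{j+1}]$, we obtain

$$\begin{gathered}\int\|r_j\|\le Cj^{2c}w^{-0.4},\qquad\int\|\mathsf H_jv_j\|^2\le Cw^{-0.35},\\\int\|\mathsf K_jv_j\|^2\le\frac1M\sum_m\int\kappa_m^2\le Cj^{-1-c}.\end{gathered}\tag{21}$$

All three bounds are summable in $j$.

*Step 4: Joining the stages.* Fix a smooth nondecreasing function $\Theta$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put $\Theta_j(t)=\Theta(t/\tau_j)$ and $\phi_j=\sin\Theta_j\cos\Theta_{j+1}$. Then $\phi_j$ is supported in $[\tau_j,2\tau_{j+1}]$, and $\sum_j\phi_j^2=1$ for large $t$. In $\bigoplus_jH_j$, define

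$$U=(\phi_jv_j)_j,\qquad k_0=(\phi_j\mathsf K_jv_j)_j,\qquad r=(\phi_jr_j)_j,$$

$$h_0=-\dot U-\sigma k_0=(\phi_j\mathsf H_jv_j)_j-r-(\dot\phi_jv_j)_j .$$

The curve $U$ consists of unit vectors and is weakly null. By (21), $r$ is integrable. It is also bounded, so $h_0$ and $k_0$ are square integrable. Writing $\Gamma_j=\langle v_j(t),v_j(t')\rangle$, skew-symmetry gives

$$[k_0]_U=0,\qquad[h_0]_U=-[r]_U-\Sigma,$$

where

$$\Sigma=\sum_j\big(\dot\phi_j(t)\phi_j(t')+\phi_j(t)\dot\phi_j(t')\big)\Gamma_j .$$

The term $\Sigma$ vanishes unless one of $t,t'$ lies in some interval $[\tau_j,2\tau_j]$. Suppose that $t$ does. Then only the indices $j-1$ and $j$ contribute, and only if $|t-t'|\le2W$. In that case both times lie after the intervals $I_m$ of stage $j-1$ and before those of stage $j$. With $y=(t'-t)/w$, (20) and the initial form of $z_m$ give

$$\Gamma_{j-1}=R(y)\big(1+O(j^{-2})\big),\qquad\Gamma_j=R(yw/W)\big(R(y)+\Delta(y)\big).$$

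At both times, $(\phi_{j-1},\phi_j)=(\cos\Theta_j,\sin\Theta_j)$. Writing $\Gamma_j=\Gamma_{j-1}+(\Gamma_j-\Gamma_{j-1})$, we get

$$|\Sigma|\le|\dot\Theta_j(t)-\dot\Theta_j(t')|\,|\Gamma_{j-1}|+C\tau_j^{-1}|\Gamma_j-\Gamma_{j-1}| .$$

If $|y|\le2$, then (18) yields $|\Sigma|\le Cj^{-2}/\tau_j$. If $|y|>2$, then $R(y)=0$, so (18) yields $|\langle U(t),U(t')\rangle|\le Cj^{-c/3}$, while $|\Sigma|\le C/\tau_j$. Fix an integer $s\ge1+6/c$. In both cases,

$$|\langle U(t),U(t')\rangle|^{s-1}\,|\Sigma|\le Cj^{-2}/\tau_j.\tag{22}$$

*Step 5: A tensor power.* In the $s$-fold real Hilbert tensor product, put $u=U^{\otimes s}$. Let $h$ be the sum of the $s$ tensors obtained by replacing one factor $U$ with $h_0$, and define $k$ from $k_0$ in the same way. Conditions (a) and (b) of Lemma 4.1 hold on a half-line. Moreover,

$$[k]_u=0,\qquad[h]_u=s\,\langle U(t),U(t')\rangle^{s-1}[h_0]_U .$$

By (22), condition (c) holds with the integrable function

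$$\zeta=s\|r\|+C\sum_jj^{-2}\tau_j^{-1}\mathbf 1_{[\tau_j,2\tau_j]} .$$

Lemma 4.1 provides the mappings, and (19) gives the stated bounds on the weights and on $V$. □

Combining Theorems 2.1, 3.1, 4.2 and 4.3 gives the two thresholds.

**Corollary 4.4.** Let $a>0$ and $b\in\mathbb R$. Consider all iterations (3) that satisfy (4) and

$$V(t)=O\big((\log t)^a(\log\log t)^b\big).$$

(a) They all converge strongly for odd nonexpansive families if and only if $a<1$, or $a=1$ and $b\le1$.

(b) They all converge strongly for affine nonexpansive families with $F\ne\emptyset$ if and only if $a<2$, or $a=2$ and $b\le1$.

**Corollary 4.5.** There are weights with $\alpha_n=1/2$ and $\beta_{1,n},\beta_{2,n}\to1/4$ for which the exact iteration (3) converges strongly for every pair of affine nonexpansive mappings with a common fixed point, but fails to converge strongly for some odd firmly nonexpansive pair and some starting point.

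**Proof.** The weights of Theorem 4.3 satisfy (A). □

**Remark 4.6.** Bartz, Bauschke and Gao [3] ask whether Theorem 1.1(b) extends to odd mappings. Corollary 4.5 shows that the corresponding passage from linear to odd mappings fails for two mappings. It does not decide their question for one mapping.

Our sharpness statements concern classes of weights defined by the growth of $V$. They do not say that (O) or (A) is necessary for an individual weight sequence. For odd mappings, we have not determined the threshold on scales finer than that of Corollary 4.4.

## 5 Applications

The first application is the resolvent scheme of [14, Theorem 4.3]. For odd or affine operators, its error bound can be replaced by a condition on the weights. We write $J_{\gamma A}=(I+\gamma A)^{-1}$ for $\gamma>0$.

**Theorem 5.1.** Let $A,B:H\to2^H$ be maximal monotone operators with a common zero. Let

$$x_{n+1}=\alpha_nx_n+\beta_{1,n}J_{\gamma A}x_n+\beta_{2,n}J_{\gamma B}x_n+e_n,$$

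where the three weights are nonnegative with sum $1$, $\mu_n=1-\alpha_n>0$, $\sum\mu_n=\infty$ and $\sum\|e_n\|<\infty$. Suppose that either

(a) the graphs of $A$ and $B$ are symmetric about the origin and (O) holds, or

(b) the graphs of $A$ and $B$ are affine subspaces and (A) holds.

Then $\{x_n\}$ converges strongly to a point of $A^{-1}(0)\cap B^{-1}(0)$.

**Proof.** The reflected resolvents $2J_{\gamma A}-I$ and $2J_{\gamma B}-I$ are nonexpansive, with fixed point sets $A^{-1}(0)$ and $B^{-1}(0)$. They are odd in case (a) and affine in case (b). In terms of them, the iteration has weights $\beta_{i,n}/2$, and the identity has weight at least $1/2$. The function $V(t)$ becomes $(1+V(2t))/2$, which affects neither test. Apply Theorem 2.1 or Theorem 3.1. □

Every firmly nonexpansive mapping of $H$ is the resolvent of a maximal monotone operator [4]. Hence the examples of Section 4 also apply to Theorem 5.1.

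The second application is a mean ergodic theorem for random walks whose step distribution changes in time. For nonstationary results in a compact setting, under different assumptions, see [13].

**Theorem 5.2.** Let $\Gamma$ be a countable group with identity $e$, and let $\nu$ be a probability measure whose support generates $\Gamma$. Let $\nu_n$ be probability measures supported in $\operatorname{supp}\nu$, with

$$\sum_{k\le n}\ \sum_{g\in\operatorname{supp}\nu}\frac{(\nu_k(g)-\nu(g))^2}{\nu(g)}=O\big((\log n)^2\log\log n\big).$$

Put $m_n=(\delta_e+\nu_n)/2$. Then, for every unitary representation $\pi$ of $\Gamma$, the operators $\pi(m_n*\dots*m_0)$ converge strongly to the orthogonal projection onto the invariant vectors.

**Proof.** Regard the representation space as a real Hilbert space. Apply Theorem 3.1 with $T_g=\pi(g)$, $p_g=\nu(g)$, $\alpha_n=1/2$, $\beta_{g,n}=\nu_n(g)/2$ and $e_n=0$. □
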